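# Per-Example Gradient Regularization Prevents Noise Memorization: A Sharp Window Without High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Cao and Zou (2023) showed that per-example gradient regularization (PEGR) lets a two-layer convolutional network of width $m$ learn a weak signal $\mu$ from $n$ noisy examples. Their theorem needs dimension $d\gg m^2n^2$, full-batch training, one value of the penalty $\lambda$ and a prescribed time to remove it. It gives test error $1/\mathrm{poly}(n)$. In the same model, with noise variance $\sigma_p^2$, we show that PEGR from small initialization succeeds throughout the window $m/(\sigma_p^2d)<\lambda<m/\|\mu\|^2$. Both endpoints are sharp, including their constants. The dimension need only be logarithmic in $n$, mini-batches may come in any order, and the penalty need not be removed. The training loss falls below $\varepsilon$ while the test error falls below $\varepsilon^{\Omega(1/(\sigma_0^2\sigma_p^2d))}$, where $\sigma_0$ is the initialization scale. The noise is not memorized over a horizon exponential in a power of $1/\sigma_0$. When $d\gtrsim n$ and the signal is weak, $n$ regularized steps of a larger size rule out memorization forever.

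## 1 Introduction

Gradient regularization adds the squared norm of the loss gradient to the training objective (Barrett and Dherin, 2021). The penalty can also be computed on small batches or single examples and then averaged (Smith et al., 2021). For the related method of sharpness-aware minimization, smaller batches generalize better in practice (Andriushchenko and Flammarion, 2022).

Meng, Cao and Zou (2023) analyzed the per-example version, PEGR, for a two-layer convolutional neural network (CNN) on the signal-noise model of Cao et al. (2022). They run full-batch gradient descent with $\lambda=1/(\sigma_p\sqrt d)$ up to a specified iteration, and with $\lambda=0$ afterwards. For $d=\tilde\Omega(m^2n^{2+2\alpha})$, with $\alpha>0$ small, they obtain an iterate with small training loss and test error $1/\mathrm{poly}(n)$. Their argument allows the network to memorize the noise in the second phase, and uses the high dimension to make this harmless. It leaves open which penalties work and whether high dimension is needed. They also pose the mini-batch case as an open problem.

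We answer these questions by showing that the memorization does not take place. Early in training, PEGR drives every filter extremely close to the cone of filters that respond to no training noise. Leaving that cone takes much longer than fitting the signal. Our contributions are as follows.

1. We prove that PEGR learns the signal for every $\lambda$ between $m/(\sigma_p^2d)$ and $m/\|\mu\|^2$. The result needs only $d\gtrsim\log n$, allows mini-batches and a constant penalty, and bounds the test error and test loss at every epoch of an exponentially long interval (Theorem 3.2).
2. We give a range of larger step sizes for which $n$ steps of PEGR make all responses to the training noise exactly zero, permanently. The guarantees then have no time limit (Theorem 3.3).
3. We prove that neither endpoint of the window can be moved (Theorem 3.4).

Section 2 describes the model, Section 3 states the results, Section 4 explains the proofs, and Section 5 concludes. The appendices contain the complete proofs.

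### 1.1 Additional related work

**Training techniques at low signal-to-noise ratio.** Chen et al. (2023) prove benign overfitting for ReLU CNNs trained by sharpness-aware minimization followed by SGD, assuming $d=\tilde\Omega(n^2)$ and $\|\mu\|=\tilde\Omega(\sigma_p)$. They allow isotropic noise and flipped labels, which we do not. Huang et al. (2025) study label noise gradient descent in the model used here. For $d=\tilde\Omega(n^2)$ they obtain test error $2\exp(-\Omega(d/n^2))$, with a training loss of constant order. Golatkar et al. (2019) observed experimentally that early regularization has a lasting effect.

**Overfitting in the over-parameterized regime.** Cao et al. (2022) and Kou et al. (2023) find thresholds between benign and harmful overfitting for unregularized CNNs. Their signal-noise decomposition relies on nearly orthogonal noise vectors, and we use it only for the negative result. Xiang and Chakraborty (2026) analyze unregularized gradient flow under a deterministic condition on the noise. They need a strong signal and do not bound the test error.

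**Linear inequalities.** Our proofs read the noise dynamics as a relaxation method for linear inequalities (Agmon, 1954; Motzkin and Schoenberg, 1954). The use of distance to the feasible set as a potential, and the idea that overshooting gives finite termination, come from that literature. We also use the error bound of Hoffman (1952). We estimate its constant by Gordon's inequality, as Amelunxen and Lotz (2014) do for conic condition numbers. The delay before memorization is analogous to delayed loss of stability in slow-fast systems (Neishtadt, 1987).

### 1.2 Notation

We write $x_+=\max\{x,0\}$, coordinatewise for vectors, and $x\vee y=\max\{x,y\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Throughout, $C$ is a sufficiently large absolute constant and $c_0=10^{-6}$. Numerical constants are not optimized.

## 2 Problem Setting

The data, network and penalty are those of Meng et al. (2023).

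**Definition 2.1 (Data model).** Fix $\mu\in\mathbb R^d\setminus\{0\}$. To sample $(x,y)\sim\mathcal D$, draw $y$ uniformly from $\{\pm1\}$ and, independently, $\xi\sim\mathcal N(0,\sigma_p^2(I-\mu\mu^\top/\|\mu\|^2))$. The input $x$ consists of the patches $y\mu$ and $\xi$, in either order.

**Two-layer CNN.** With $\sigma(z)=z_+^2$, let
$$f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\sigma(\langle w_{j,r},y\mu\rangle)+\sigma(\langle w_{j,r},\xi\rangle)\big].$$
The entries of $W^{(0)}$ are independent $\mathcal N(0,\sigma_0^2)$. Given $n$ independent examples, put $L_i(W)=\ell(y_if(W,x_i))$ with $\ell(z)=\log(1+e^{-z})$. The training loss is $L_S=\frac1n\sum_iL_i$, and the test loss is $L_{\mathcal D}(W)=\mathbb E\,\ell(yf(W,x))$.

**Training.** Each epoch splits $[n]$ into $H$ batches of equal size. The split and its order are arbitrary and may depend on the past. The step on a batch $\mathcal B$ is
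$$W\leftarrow W-\frac{\eta}{|\mathcal B|}\sum_{i\in\mathcal B}\nabla\Big(L_i(W)+\frac{\chi\lambda}{2}\|\nabla L_i(W)\|_F^2\Big).$$
Here $\chi=1$ in epochs $t<T_1$, and $\chi$ may take any values in $[0,1]$ afterwards. A constant penalty corresponds to $T_1=\infty$, and full-batch gradient descent to $H=1$. We write $W^{(t)}$ for the weights after $t$ epochs.

## 3 Main Results

We use the following dimensionless quantities:
$$\mathrm{SNR}=\frac{\|\mu\|}{\sigma_p\sqrt d},\qquad a=\frac{\lambda\|\mu\|^2}{m},\qquad b=\frac{\lambda\sigma_p^2d}{m},\qquad \omega=\frac{\eta H\|\mu\|^2}{m},$$
$$S_0=\sigma_0^2\|\mu\|^2,\qquad \nu=\sigma_0^2\sigma_p^2d,\qquad \mathcal L=\log(1/S_0).$$
The numbers $a$ and $b$ measure the penalty on the signal and on the noise. The numbers $S_0$ and $\nu$ are the scales of the initial responses to them, and $\omega$ is the signal's learning rate per epoch. Memorization of the noise vector $\xi_i$ is measured by
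$$N_i=N_{+1,i}+N_{-1,i},\qquad N_{j,i}=\frac1m\sum_r\sigma(\langle w_{j,r},\xi_i\rangle).$$

Let $\Xi$ be the matrix with rows $\xi_i^\top$, and let $K=\{v\perp\mu:\Xi v\le0\}$. Let $h$ be the largest number such that
$$\|(\Xi v)_+\|\ge h\,\mathrm{dist}(v,K)\quad\text{for all }v\perp\mu .$$
Hoffman's theorem states that $h>0$ for every finite system of linear inequalities. The condition number of the noise is $\kappa=\|\Xi\|/h$.

**Condition 3.1.** Fix $\delta,\Delta\in(0,1/2]$. Suppose that:

1. $n,m\ge C\log(1/\delta)$ and $d\ge C\Delta^{-2}\log(n/\delta)$.
2. $\mathrm{SNR}\le1$.
3. The initialization satisfies $(1\vee b)\,\nu\min\{n,d\}\le\Delta^2/C$.
4. The learning rate satisfies
$$\eta\le\frac mC\min\Big\{\frac{n}{(1\vee b)H^{3/2}\sigma_p^2(n+d)},\ \frac1{(1\vee a)H\|\mu\|^2}\Big\}.$$

The parameter $\Delta$ is the relative distance of $\lambda$ from the ends of the window:
$$(1+\Delta)\frac{m}{\sigma_p^2d}\le\lambda\le(1-\Delta)\frac m{\|\mu\|^2}.\tag{3.1}$$
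Equivalently, $b\ge1+\Delta$ and $a\le1-\Delta$. For every $\mathrm{SNR}<1$, this range is nonempty when $\Delta$ is small enough.

**Theorem 3.2.** Assume Condition 3.1 and (3.1). Let $M_0=\Delta/32$ if $T_1=\infty$, and $M_0=S_0/4$ otherwise. Define
$$\Lambda=\min\{\mathcal L,\omega T_1\},\qquad M=M_0\exp\Big(\frac{c_0\Delta^2b\Lambda}{\kappa^2}\Big),$$
$$T_0=\frac{80\mathcal L}{\Delta\omega},\qquad T^*=\frac{e^{M/2}}{36\omega},\qquad \varepsilon_t=\frac{25}{\Delta\omega t}.$$
With probability at least $1-\delta$, the following hold at every epoch $T_0\le t\le T^*$.

1. The training loss and its gradient are small: $L_S(W^{(t)})\le\varepsilon_t$ and $\|\nabla L_S(W^{(t)})\|_F^2\le2\sigma_p^2d\,\varepsilon_t/m$.
2. The test error and test loss are small:
$$\mathbb P_{\mathcal D}\big(yf(W^{(t)},x)\le0\big)\le\sqrt2\,\varepsilon_t^{1/(32\nu)},\qquad L_{\mathcal D}(W^{(t)})\le12L_S(W^{(t)}).$$
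3. The noise is not memorized: $\max_iN_i^{(t)}\le\Delta\exp\big(-c_0\Delta b\Lambda/(\kappa^2n\,\mathrm{SNR}^2)\big)$.

On the same event, $\kappa\le400$ unless $1.9d\le n\le2.1d$.

For a constant penalty, $M=(\Delta/32)S_0^{-c_0\Delta^2b/\kappa^2}$. So for fixed $\Delta$ and $\kappa$, the interval $[T_0,T^*]$ is nonempty once $S_0$ is below a constant, and its length is exponential in a power of $1/S_0$. Near the capacity $n=2d$ of Cover (1965) the theorem still applies, but $\kappa$ may be large, which calls for a smaller $\sigma_0$.

The penalty can also be removed early. If $b\ge2\kappa^2/(c_0\Delta^2)$, then $T_1\ge2\kappa^2\mathcal L/(c_0\Delta^2b\omega)$ already gives $M\ge1/(4S_0)$. This is shorter, by a factor of order $b$, than the regularized phase of Meng et al.

Larger steps remove the time limit altogether.

**Theorem 3.3.** Assume items 1–3 of Condition 3.1 and (3.1). Let $H=1$, $T_1\ge n$, and
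$$\frac{12mn}{\Delta b\sigma_p^2d}\le\eta\le\frac mC\min\Big\{\frac{\sqrt n}{b\sigma_p^2\sqrt d},\ \frac1{n\|\mu\|^2}\Big\}.$$
With probability at least $1-\delta$, we have $N_i^{(t)}=0$ for all $i$ and all $t\ge n$, and conclusions 1 and 2 of Theorem 3.2 hold for all $t\ge T_0$. In particular, the test error and test loss tend to zero as $t\to\infty$.

This range of $\eta$ is nonempty when $d\gtrsim n/\Delta^2$ and $\mathrm{SNR}^2\lesssim\Delta b/n^2$. The next theorem describes what happens outside the window.

**Theorem 3.4.** Assume Condition 3.1. Each of the following holds with probability at least $1-\delta$.

1. Let $0\le\lambda\le(1-\Delta)m/(\sigma_p^2d)$ and $H=1$, with any $T_1$. Fix an integer $T\ge3$, put $\Gamma=\log(m\nu^{-1}\log T)$, and suppose
$$m\ge C\log\frac n\delta,\qquad d\ge\frac{Cn^2m}{\nu}\log\frac n\delta\,\log T,\qquad \mathrm{SNR}^2\le\frac{\Delta}{C(m+n\Gamma)}.$$
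Then $\min_{t<T}L_S(W^{(t)})\le5mn\Gamma/(\Delta\eta\sigma_p^2dT)$, but $\mathbb P_{\mathcal D}(yf(W^{(t)},x)<0)\ge0.49$ for every $t\le T$.
2. Let $\lambda\ge(1+\Delta)m/\|\mu\|^2$ and $T_1=\infty$. Then $L_S(W^{(t)})\ge0.6$ for every $t$.

The positive and negative results apply to common instances. Fix any $\Delta$ and admissible $n,m,\nu$. Take $H=1$, $T_1=\infty$, $\sigma_p=\|\mu\|=1$ and $\eta$ a small multiple of $1/d$, and let $d\to\infty$. Raising $\lambda$ from $(1-\Delta)m/d$ to $(1+\Delta)m/d$ takes the test error at $t=d^2$ from at least $0.49$ to $o(1)$.

**Remark 3.5 (Comparison with Meng et al.).** We refer to the arXiv version of their paper. Take their assumptions, with $\sigma_p$ bounded below and $\delta=1/\mathrm{poly}(n)$. Their penalty has $a\to0$ and $b=\sigma_p\sqrt d/m\to\infty$. Their initialization has $\nu=O(1/(\sigma_p^2d))$, which implies item 3 of Condition 3.1. Their switching time has $\Lambda\ge\mathcal L/3$. So for learning rates satisfying item 4, Theorem 3.2 covers their algorithm with $T^*$ doubly exponential in $b$.

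| | Meng et al. | Theorem 3.2 |
|---|---|---|
| Dimension | $\tilde\Omega(m^2n^{2+2\alpha})$ | $\Omega(\log n)$ |
| Penalty | $1/(\sigma_p\sqrt d)$ | the sharp window (3.1) |
| Removal of penalty | at a prescribed time | optional |
| Batches | full | any size and order |
| Guarantee holds at | some iterate | every epoch in $[T_0,T^*]$ |
| Test error in their regime | $1/\mathrm{poly}(n)$ | $\exp(-\Omega(\sigma_p^2d))$ |

Item 4 is stricter, by a factor of order $b$, than their stated bound on $\eta$. However, it follows from the bound $\eta=O(nm/(\sigma_p^4d^2))$ used in their Appendix D. That appendix also uses $\sigma_p\sqrt d\gg m$, which their condition does not list. Some such assumption is necessary. The choice $m=n$, $\|\mu\|=1$, $d=n^{10}$, $\sigma_p\sqrt d=n/2$, $\nu=n^{-3}$ meets their condition, but it has $b=1/2$ and falls under Theorem 3.4(1).

**Remark 3.6 (Arbitrary training noise).** The proof of conclusions 1–3 in Theorem 3.2 does not use that the training noise is Gaussian. The $\xi_i$ may be any vectors orthogonal to $\mu$, independent of $W^{(0)}$, with squared norms within a factor $1\pm\Delta/4$ of $\sigma_p^2d$. One only replaces $\sigma_p^2(n+d)$ by $\|\Xi\|^2$ in item 4. For example, $\xi_i=y_i\xi$ gives $\kappa\le2$. This patch predicts the training labels perfectly and has no variance within a class, yet it is suppressed. In this model, PEGR therefore selects patches by their norm.

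## 4 Overview of Proof Technique

### 4.1 Why is there a window?

Let $v_{j,r}$ be the component of $w_{j,r}$ orthogonal to $\mu$. The correct and incorrect responses to the signal of class $j$ are
$$P_j=\frac1m\sum_r\sigma(\langle w_{j,r},j\mu\rangle),\qquad Q_j=\frac1m\sum_r\sigma(\langle w_{-j,r},j\mu\rangle).$$
The margin of example $i$ is $z_i=P_{y_i}-Q_{y_i}+N_{y_i,i}-N_{-y_i,i}$. Put $\gamma=2\eta H/(mn)$, $b_i=\lambda\|\xi_i\|^2/m$, and
$$g_i=\frac1{1+e^{z_i}},\qquad R_i=\chi\big[a(P_{y_i}+Q_{y_i})+b_iN_i\big],\qquad G_i=g_i+4g_i^2(1-g_i)R_i.$$

**Lemma 4.1.** A step on the batch $\mathcal B$ performs
$$v_{j,r}\leftarrow v_{j,r}+\gamma\sum_{i\in\mathcal B}c_{j,i}\langle v_{j,r},\xi_i\rangle_+\,\xi_i,\qquad c_{j,i}=jy_iG_i-2\chi b_ig_i^2.$$
If all the brackets below are nonnegative, it also performs
$$P_j\leftarrow P_j\Big[1+\frac{2\omega}n\sum_{i\in\mathcal B:\,y_i=j}(G_i-2\chi ag_i^2)\Big]^2,\qquad Q_j\leftarrow Q_j\Big[1-\frac{2\omega}n\sum_{i\in\mathcal B:\,y_i=j}(G_i+2\chi ag_i^2)\Big]^2.$$

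Meng et al. observed that the penalty terms act more strongly on the noise than on the signal. The constants locate the window. Near initialization $G_i\approx g_i\approx1/2$, so the signal coefficient is about $(1-a)/2$ and $c_{y_i,i}\approx(1-b)/2$. The signal grows and the noise shrinks when $a<1<b$.

### 4.2 Distance to the cone

Every point of $K$ is fixed by the noise update. We track only the distance of each filter to $K$, so the $\xi_i$ need not be nearly orthogonal or even linearly independent.

**Lemma 4.2.** Let $\mathcal B_0,\dots,\mathcal B_{H-1}$ partition $[n]$, and let the real numbers $\theta_i$ satisfy $\max_i|\theta_i|\sqrt H\|\Xi\|^2\le1/2$. Starting from $v_0\perp\mu$, set
$$v_{k+1}=v_k+\sum_{i\in\mathcal B_k}\theta_i\langle v_k,\xi_i\rangle_+\,\xi_i .$$
For every $\bar v\in K$ and $\theta\ge0$:

1. $\|v_k-\bar v\|\le2\|v_0-\bar v\|$ for all $k\le H$.
2. If all $\theta_i\le-\theta$, then $\|v_H-\bar v\|^2\le\|v_0-\bar v\|^2-\frac23\theta h^2\,\mathrm{dist}(v_0,K)^2$.
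3. If all $\theta_i\le\theta$, then $\|v_H-\bar v\|^2\le(1+10\theta\|\Xi\|^2)\|v_0-\bar v\|^2$.

### 4.3 A two-stage analysis

**Stage 1.** For order $\Lambda/\omega$ epochs the outputs are small, and every $c_{j,i}$ is at most $-\Delta b/12$. The logarithm of the distance to $K$ falls by order $\gamma\Delta bh^2\Lambda/\omega$.

**Stage 2.** Later, $c_{y_i,i}$ becomes positive. This happens even for a constant penalty, because $g_i^2$ decays faster than $g_i$. However, $c_{y_i,i}=O(e^{-P_{y_i}})$, while $\log P_j$ gains $\Omega(\Delta\omega e^{-P_j})$ per epoch. As the signal grows from $M_0$ to $M$, the logarithm of the distance can therefore rise only by order $\gamma\|\Xi\|^2\log(M/M_0)/(\Delta\omega)$.

Comparing the two amounts gives the value of $M$ in Theorem 3.2. Under the logistic loss, the signal needs time exponential in $M$ to reach that value.

## 5 Conclusion and Future Work

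We determined the window of penalties in which PEGR learns a weak signal. Inside it, the network fits the data without memorizing the noise, also in low dimension and with mini-batches.

Several questions remain. Our proofs rely on clean labels and on the orthogonality of signal and noise in Definition 2.1. We do not know whether the finite horizon in Theorem 3.2 is necessary for Gaussian noise. Failure below the window is proved only for high dimension and low SNR. Deep networks are not covered.

## A Calculation for the gradient

*Proof of Lemma 4.1.* Write $A=\langle w_{j,r},y_i\mu\rangle_+\,y_i\mu$ and $B=\langle w_{j,r},\xi_i\rangle_+\,\xi_i$. Then $\nabla_{w_{j,r}}z_i=\frac2mjy_i(A+B)$. Since $A\perp B$,
$$\|\nabla L_i\|_F^2=\frac{4g_i^2}m\big[\|\mu\|^2(P_{y_i}+Q_{y_i})+\|\xi_i\|^2N_i\big].\tag{A.1}$$
The objective for example $i$ is therefore the $C^1$ function $\ell(z_i)+2g_i^2R_i$. As $dg_i/dz_i=-g_i(1-g_i)$, its partial derivative in $z_i$ is $-G_i$. Also $\nabla_{w_{j,r}}R_i=\frac{2\chi}m(aA+b_iB)$. Its negative gradient in $w_{j,r}$ is thus
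$$\frac2m\big[(jy_iG_i-2\chi ag_i^2)A+c_{j,i}B\big].$$

Multiply by $\eta/|\mathcal B|=\eta H/n$ and sum over the batch. The component orthogonal to $\mu$ gives the update of $v_{j,r}$.

If $\langle w_{j,r},y\mu\rangle>0$, only examples with $y_i=y$ affect this inner product. The step multiplies it by
$$1+\gamma\|\mu\|^2\sum_{i\in\mathcal B:\,y_i=y}(jyG_i-2\chi ag_i^2).$$
This factor does not depend on $r$, and $\gamma\|\mu\|^2=2\omega/n$. When the factors are nonnegative no sign is reversed, which gives the updates of $P_j$ and $Q_j$. ∎

This agrees with the update rule of Meng et al., except for a factor $1/m$ in the term containing $\ell''$.

## B Concentration inequalities

Let $D_0=\frac1m\sum_{j,r}\mathrm{dist}(v_{j,r}^{(0)},K)^2$.

**Lemma B.1.** Under item 1 of Condition 3.1, the following hold with probability at least $1-\delta/2$.

1. Each class has at least $n/4$ examples.
2. $\big|\|\xi_i\|^2-\sigma_p^2d\big|\le\Delta\sigma_p^2d/4$ for all $i$, and $\|\Xi\|\le\sigma_p(\sqrt d+2\sqrt n)$. If $n<d$, then $\|\Xi\Xi^\top/(\sigma_p^2d)-I\|\le15\sqrt{n/d}$.
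3. For both $j$, $S_0/4\le P_j^{(0)},Q_j^{(0)}\le S_0$ and $\frac1m\sum_r\|v_{j,r}^{(0)}\|^2\le2\sigma_0^2d$. Also $D_0\le4\sigma_0^2\min\{n,d\}$.

*Proof.* Item 1 is Hoeffding's inequality. The bounds on $\|\xi_i\|^2$, $P_j^{(0)}$, $Q_j^{(0)}$ and the filter norms are Bernstein's inequality; note that $P_j^{(0)}$ and $Q_j^{(0)}$ have mean $S_0/2$.

On $\mu^\perp$, the matrix $\Xi/\sigma_p$ is an $n\times(d-1)$ standard Gaussian matrix. With probability at least $1-2e^{-u^2/2}$, its singular values lie in $[\sqrt{d-1}-\sqrt n-u,\ \sqrt{d-1}+\sqrt n+u]$. Taking $u=\sqrt n$ gives the matrix bounds.

Finally, $K$ contains every vector of $\mu^\perp$ orthogonal to all the $\xi_i$. So $\mathrm{dist}(v,K)$ is at most the norm of the projection of $v$ onto their span. Given the data, $mD_0/\sigma_0^2$ is thus dominated by a $\chi^2$ variable with $2m\min\{n,d\}$ degrees of freedom, and Bernstein's inequality applies again. ∎

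**Lemma B.2.** Let $u=\sqrt{2\log(16/\delta)}$. With probability at least $1-\delta/2$,
$$h\ge\sigma_p\big(|\sqrt{d-1}-\sqrt{n/2}|-2u-2\big).$$

*Proof.* Take $\sigma_p=1$, work in $\mu^\perp\cong\mathbb R^{d-1}$, and assume the bound is positive. We use Gordon's theorem (Gordon, 1985) in the form of Thrampoulidis et al. (2015). For compact sets $X,Y$, a standard Gaussian matrix $A$, independent standard Gaussian vectors $Z,Z'$, and any real $c$,
$$\mathbb P\Big(\min_{x\in X}\max_{y\in Y}y^\top Ax<c\Big)\le2\,\mathbb P\Big(\min_{x\in X}\max_{y\in Y}\big(\|x\|\langle Z,y\rangle+\|y\|\langle Z',x\rangle\big)\le c\Big).$$

Let $U\in\mathbb R^n$ and $V\in\mathbb R^{d-1}$ be standard Gaussian. The functions $\|U_+\|$ and $\|V\|$ are 1-Lipschitz, so they have variance at most 1. Their second moments are $n/2$ and $d-1$. By Gaussian concentration, outside an event of probability $4e^{-u^2/2}=\delta/4$ they differ from $\sqrt{n/2}$ and $\sqrt{d-1}$ by less than $u+1$. Below, $\alpha$ ranges over nonnegative unit vectors of $\mathbb R^n$.

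Suppose $n/2>d-1$. Since $0\in K$, we have $h\ge\min_{\|v\|=1}\max_\alpha\alpha^\top\Xi v$. The auxiliary value in Gordon's theorem is $\|U_+\|-\|V\|$ whenever $U_+\ne0$. This gives the claim.

Suppose $n/2<d-1$, and let $h_1=\min_\alpha\|\Xi^\top\alpha\|=\min_\alpha\max_{\|v\|=1}\alpha^\top\Xi v$. After replacing $U$ by $-U$, the auxiliary value is at least $\|V\|-\|U_+\|$. So $h_1$ obeys the claimed bound. By Moreau's decomposition, the projection of any $v$ onto the polar cone of $K$ is a vector $\Xi^\top\beta$, with $\beta\ge0$, of norm $\mathrm{dist}(v,K)$. Hence
$$\mathrm{dist}(v,K)^2=\beta^\top\Xi v\le\|\beta\|\,\|(\Xi v)_+\|\le\mathrm{dist}(v,K)\,\|(\Xi v)_+\|/h_1,$$
so $h\ge h_1$. ∎

If $n/d\notin[1.9,2.1]$, then $|\sqrt d-\sqrt{n/2}|\ge0.01(\sqrt n+\sqrt d)$. Since $n\ge C\log(1/\delta)$, we get $h\ge0.005\,\sigma_p(\sqrt n+\sqrt d)$, and so $\kappa\le400$.

From now on we work on the event of Lemma B.1 and set
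$$s=\Delta/32\le1/64 .$$
Items 1–3 of Condition 3.1 give
$$\tfrac78b\le b_i\le\tfrac98b,\qquad S_0\le(1\vee b)\nu\le s^2,\qquad 4b_i\|\xi_i\|^2D_0\le s.\tag{B.1}$$
Moreover, $b\ge1+\Delta$ implies $b_i\ge1+\Delta/2$, and $b\le1-\Delta$ implies $b_i\le1-3\Delta/4$. Item 4 gives
$$(1\vee b)\gamma\sqrt H\|\Xi\|^2\le1/20,\qquad(1\vee a)\omega\le1/24.\tag{B.2}$$

## C General properties

**Lemma C.1.** Let $g=1/(1+e^z)$, $R\ge0$ and $G=g+4g^2(1-g)R$.

1. If $z\ge-2s$ and $R\le z+4s$, then $g\le(1+s)/2$ and $G\le2.1g$. Also $G-2\beta g^2\ge0.7\Delta g$ for all $0\le\beta\le1-3\Delta/4$.
2. If $|z|\le3s$, $R\le4s$ and $\beta\ge1+\Delta/2$, then $-3\beta/2\le\pm G-2\beta g^2\le-\Delta\beta/10$.

*Proof.* The function $g$ is decreasing and $\frac14$-Lipschitz, and $4g(1-g)=\cosh^{-2}(z/2)\le(1+z^2/4)^{-1}$.

In case 1, these facts give $g\le(1+s)/2$ and $4g(1-g)R\le1+4s$, so $G\le2.1g$. Moreover, $G-2\beta g^2\ge g(1-2\beta g)\ge g(3\Delta/4-s)$.

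In case 2, $|g-\frac12|\le3s/4$ and $G\le(1+4s)g$, which gives the lower bound. Since $\beta-1\ge0.4\Delta\beta$,
$$2\beta g^2-G\ge g(\beta-1-5.5s\beta)\ge0.48\cdot0.22\,\Delta\beta\ge\Delta\beta/10.\qquad∎$$

*Proof of Lemma 4.2.* For $i\in\mathcal B_k$ define
$$q_i=\langle v_k,\xi_i\rangle_+,\qquad x_i=\langle v_k-\bar v,\xi_i\rangle,\qquad e_i=\langle v_k-v_0,\xi_i\rangle.$$
Let $\theta_{\max}=\max_i|\theta_i|$. Each index is used once, so $\|v_k-v_0\|\le\theta_{\max}\|\Xi\|\|q\|$ for every $k$. Summing squares over the $H$ batches,
$$\|e\|\le\sqrt H\,\theta_{\max}\|\Xi\|^2\|q\|\le\|q\|/2.$$

Because $\langle\bar v,\xi_i\rangle\le0$, we have $q_i\le|x_i|$ and $q_ix_i\ge q_i^2$. Also $x=\Xi(v_0-\bar v)+e$ and $q=(\Xi v_0+e)_+$. It follows that
$$\|q\|\le\|x\|\le2\|\Xi\|\|v_0-\bar v\|,\qquad \|q\|\ge\tfrac23\|(\Xi v_0)_+\|\ge\tfrac23h\,\mathrm{dist}(v_0,K).\tag{C.1}$$
The first bound gives $\|v_k-v_0\|\le\|v_0-\bar v\|$, which proves claim 1.

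Expand the square at each step and use $\theta_{\max}\|\Xi\|^2\le1/2$. This gives
$$\|v_H-\bar v\|^2-\|v_0-\bar v\|^2\le\sum_i\big(2\theta_iq_ix_i+\tfrac12|\theta_i|q_i^2\big).$$
The $i$-th term is at most $-\frac32|\theta_i|q_i^2$ if $\theta_i\le0$, and at most $\frac52\theta_ix_i^2$ otherwise. Claims 2 and 3 now follow from (C.1). ∎

## D Analysis inside the window

In this section we assume (3.1) and $\omega\le1/24$. Call an iterate *quiet* if $Q_j\le S_0$ for both $j$ and $b_iN_i\le s$ for all $i$. Since $b_i\ge1$, a quiet iterate has $N_i\le s$.

### D.1 Signal learning

**Lemma D.1.** At a quiet iterate, with $P=P_{y_i}$,
$$0.49e^{-P}\le g_i\le e^{2s-P},\qquad \tfrac\Delta3e^{-P}\le G_i-2\chi ag_i^2\le G_i\le3e^{-P},$$
$$G_i+2\chi ag_i^2\le2,\qquad|c_{j,i}|\le2b.$$
If also $\chi=1$ and $P\le2s$, then $c_{j,i}\le-\Delta b/12$ for both $j$.

*Proof.* We have $P-2s\le z_i\le P+s$, which gives the bounds on $g_i$. Also $R_i\le P+2s\le z_i+4s$, so Lemma C.1(1) applies with $\beta=\chi a$. In particular $G_i\le1.1$ and $2g_i^2\le0.52$, and the displayed bounds follow. If $P\le2s$, then $|z_i|\le3s$ and $R_i\le4s$. Lemma C.1(2) with $\beta=b_i\ge7b/8$ gives the last claim. ∎

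**Lemma D.2.** A step from a quiet iterate does not decrease $P_j$ or increase $Q_j$. If all steps of epoch $t$ start from quiet iterates, then
$$\frac{\Delta\omega}{12}e^{-P_j^{(t)}}\le\log\frac{P_j^{(t+1)}}{P_j^{(t)}}\le12\omega e^{-P_j^{(t)}}\le\frac12.\tag{D.1}$$
If this holds for all epochs before $t$, then
$$P_j^{(t)}\le S_0e^{12\omega t},\qquad e^{P_j^{(t)}/2}\le2+18\omega t,\tag{D.2}$$
and, when $t\ge T_0$, also $e^{2s-P_j^{(t)}}\le\varepsilon_t$.

*Proof.* By Lemma D.1, the bracket for $P_j$ in Lemma 4.1 is at least 1, and the bracket for $Q_j$ lies in $[1-4\omega,1]$. This proves the monotonicity.

Write $P=P_j^{(t)}$ and $P'=P_j^{(t+1)}$. During the epoch, examples of class $j$ have $G_i\le3e^{-P}$. This gives the upper bound in (D.1), and hence
$$P'-P\le24\omega Pe^{-P}\le1/e<\log2.$$
So each of the at least $n/4$ examples of class $j$ has $G_i-2\chi ag_i^2\ge\Delta e^{-P}/6$ when it is used. Therefore $P'/P\ge(1+\Delta\omega e^{-P}/12)^2$, which gives the lower bound.

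The first part of (D.2) follows from (D.1). The second follows by summing
$$e^{P'/2}-e^{P/2}\le e^{P/2}(P'-P)\le24\omega Pe^{-P/2}\le18\omega.$$

While $P<1$, its logarithm gains at least $\Delta\omega/33$ per epoch. Since $P_j^{(0)}\ge S_0/4$ and $\mathcal L\ge8$, it reaches 1 within $T_0/2$ epochs. From then on,
$$e^{P'}-e^P\ge e^PP\log(P'/P)\ge\Delta\omega/12.$$
Thus $e^{P_j^{(t)}}\ge\Delta\omega t/24$ for $t\ge T_0$. Finally, $24e^{2s}\le25$. ∎

**Lemma D.3.** Let $t\ge T_0$. Suppose all iterates up to and including $W^{(t)}$ are quiet, and $\frac1m\sum_r\|v_{j,r}^{(t)}\|^2\le8\sigma_0^2d$ for both $j$. Then conclusions 1 and 2 of Theorem 3.2 hold at $t$.

*Proof.* By Lemma D.2, $g_i\le\ell(z_i)\le e^{2s-P_{y_i}}\le\varepsilon_t$. Lemma D.1 gives $g_i(P_{y_i}+3s)\le1/2$. So by (A.1) and $\mathrm{SNR}\le1$,
$$\|\nabla L_i\|_F^2\le\frac{4\sigma_p^2d}mg_i^2(P_{y_i}+3s)\le\frac{2\sigma_p^2d}m\varepsilon_t.$$
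Averaging over $i$ proves conclusion 1.

For fresh noise $\xi$, let $F_j(\xi)=\frac1m\sum_r\sigma(\langle v_{j,r}^{(t)},\xi\rangle)$. Then $F_j(\xi)/(32\nu)\le\sum_r\alpha_rZ_r^2/4$. Here each $Z_r$ is standard normal, and the weights $\alpha_r=\sigma_p^2\|v_{j,r}^{(t)}\|^2/(8m\nu)$ sum to at most 1. By convexity, whatever the dependence among the $Z_r$,
$$\mathbb E\exp\big(F_j(\xi)/(32\nu)\big)\le\mathbb Ee^{Z_1^2/4}=\sqrt2.$$

A test point has $yf\ge P_y-s-F_{-y}(\xi)$, and $P_y-s\ge\log(1/\varepsilon_t)$. Markov's inequality gives the bound on the test error.

Let $P=\min_jP_j^{(t)}$. Since $32\nu\le1$ and $\ell(z)\le e^{-z}$, we get $L_{\mathcal D}\le\sqrt2e^{s-P}$. On the other hand, $L_S\ge\frac1n\sum_ig_i\ge0.49e^{-P}/4$. The ratio of these bounds is less than 12. ∎

### D.2 Proof of Theorem 3.2

We may assume $T^*\ge T_0$, which implies $e^{M/2}\ge4$. Write $d_{j,r}^{(t)}=\mathrm{dist}(v_{j,r}^{(t)},K)$. Call epoch $t$ *good* if $Q_j^{(t)}\le S_0$ and $d_{j,r}^{(t)}\le d_{j,r}^{(0)}$ for all $j,r$. Epoch 0 is good.

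**Every iterate of a good epoch is quiet.** For any $v\perp\mu$ we have $\langle v,\xi_i\rangle_+\le\|\xi_i\|\,\mathrm{dist}(v,K)$. So if all distances to $K$ are at most $2d_{j,r}^{(0)}$, then $b_iN_i\le4b_i\|\xi_i\|^2D_0\le s$. In particular, the first iterate of a good epoch is quiet.

Suppose the first $k$ steps of the epoch start from quiet iterates. Then $Q_j$ has not increased, and the coefficients $\theta_i=\gamma c_{j,i}$ used so far satisfy $|\theta_i|\le2\gamma b$. Set $\theta_i=0$ for the examples not yet used. By (B.2), Lemma 4.2(1) applies. The next iterate therefore has distances at most $2d_{j,r}^{(t)}$, so it is quiet.

Call class $j$ *released* in epoch $t$ if $t\ge T_1$ or $P_j^{(t)}>s$. By (D.1), $P_j$ at most doubles during a good epoch. So in such an epoch, Lemma D.1 gives, for $y_i=j$ and both $j'$,
$$c_{j',i}\le\begin{cases}-\Delta b/12&\text{if }j\text{ is not released},\\ 3e^{-P_j^{(t)}}&\text{if }j\text{ is released}.\end{cases}\tag{D.3}$$

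**Stage 1.** Let $\tau=\min\{T_1,\lceil\mathcal L/(24\omega)\rceil\}$. Then $\omega\tau\ge\Lambda/24$ and $\tau\le T_0$.

Suppose $t<\tau$ and epochs $0,\dots,t$ are good. By (D.2), $P_j^{(t)}\le S_0e^{\mathcal L/2}=\sqrt{S_0}\le s$, so no class is released. Apply Lemma 4.2(2) with $\theta=\gamma\Delta b/12$. Taking $\bar v$ to be the point of $K$ nearest to $v_{j,r}^{(t)}$ gives
$$(d_{j,r}^{(t+1)})^2\le e^{-\gamma\Delta bh^2/18}(d_{j,r}^{(t)})^2.$$
So epoch $t+1$ is good. Taking $\bar v=0$ shows that $\|v_{j,r}\|$ does not increase over the epoch. With $E=\gamma\Delta bh^2\tau/18$, induction gives
$$(d_{j,r}^{(\tau)})^2\le e^{-E}(d_{j,r}^{(0)})^2,\qquad\|v_{j,r}^{(\tau)}\|\le\|v_{j,r}^{(0)}\|.\tag{D.4}$$

**Stage 2.** Let $\bar v_{j,r}$ be the projection of $v_{j,r}^{(\tau)}$ onto $K$. Suppose $\tau\le t\le T^*$ and all epochs before $t$ are good. By (D.2) and the definition of $T^*$, we have $P_j^{(t)}\le M$.

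Let $J_j$ be the set of epochs in $[\tau,t)$ in which class $j$ is released. In each of them $P_j\ge M_0$. Since $P_j$ is nondecreasing, the lower bound in (D.1) telescopes:
$$\sum_{k\in J_j}e^{-P_j^{(k)}}\le\frac{12}{\Delta\omega}\log\frac M{M_0}=\frac{12c_0\Delta b\Lambda}{\omega\kappa^2}\le\frac{288c_0\Delta b\tau}{\kappa^2}.$$

In epoch $k$, apply Lemma 4.2(3) with $\theta=3\gamma\sum_{j\text{ released}}e^{-P_j^{(k)}}$, as (D.3) permits. Between epochs $\tau$ and $t$, the squared distance $\|v_{j,r}-\bar v_{j,r}\|^2$ then grows by a factor of at most
$$\exp\Big(30\gamma\|\Xi\|^2\cdot2\cdot\frac{288c_0\Delta b\tau}{\kappa^2}\Big)=\exp(311040\,c_0E)\le e^{E/2}.$$
Together with (D.4), this gives
$$\|v_{j,r}^{(t)}-\bar v_{j,r}\|^2\le e^{-E/2}(d_{j,r}^{(0)})^2.\tag{D.5}$$
Thus epoch $t$ is good. By induction, (D.5) holds for all $\tau\le t\le T^*$.

**Conclusion.** Projection onto $K$ does not increase norms, and $d_{j,r}^{(0)}\le\|v_{j,r}^{(0)}\|$. So (D.4) and (D.5) give $\|v_{j,r}^{(t)}\|\le2\|v_{j,r}^{(0)}\|$. Lemmas B.1 and D.3 now yield conclusions 1 and 2.

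By (D.5), $N_i^{(t)}\le\|\xi_i\|^2D_0e^{-E/2}\le se^{-E/2}$. Since $\gamma=2\omega/(n\|\mu\|^2)$ and $h^2=\|\Xi\|^2/\kappa^2\ge7\sigma_p^2d/(8\kappa^2)$,
$$\frac E2\ge\frac{\Delta bh^2\Lambda}{432\,n\|\mu\|^2}\ge\frac{c_0\Delta b\Lambda}{\kappa^2n\,\mathrm{SNR}^2}.$$
This proves conclusion 3. The bound on $\kappa$ was proved in Appendix B. ∎

### D.3 Proof of Theorem 3.3

Write $\Xi\Xi^\top=\sigma_p^2d\,(I+\mathcal E)$ and $\Theta=2\gamma b\sigma_p^2d$. The bounds on $\eta$ give
$$\gamma\Delta b\sigma_p^2d/12\ge2,\qquad 48\le\Theta\le\frac4C\sqrt{d/n},\qquad n\omega\le1/24.$$
In particular $n<d$. By Lemma B.1, $\Theta\|\mathcal E\|\le1/2$ and $\|\mathcal E\|\le1/8$. Also $\Theta^2\le d/(32n)$.

Fix a filter $(j,r)$. Put $p^t=\Xi v_{j,r}^{(t)}$ and $q_i^t=-\gamma\sigma_p^2d\,c_{j,i}^{(t)}(p_i^t)_+$. By Lemma 4.1,
$$v_{j,r}^{(t+1)}=v_{j,r}^{(t)}-\frac{\Xi^\top q^t}{\sigma_p^2d},\qquad p^{t+1}=p^t-q^t-\mathcal Eq^t.$$

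**The iterates $W^{(0)},\dots,W^{(n)}$ are quiet.** Suppose $t<n$ and $W^{(0)},\dots,W^{(t)}$ are quiet. By (D.2), $P_j^{(t)}\le2S_0\le s$. Lemma D.1 then gives $2(p^t)_+\le q^t\le\Theta(p^t)_+$. Hence $p^t-q^t\le-q^t/2\le0$ coordinatewise, and
$$\|(p^{t+1})_+\|\le\|\mathcal E\|\|q^t\|\le\tfrac12\|(p^t)_+\|.\tag{D.6}$$
Since $\|(p^0)_+\|\le\|\Xi\|d_{j,r}^{(0)}$, summing over the filters gives
$$N_i^{(t+1)}\le\|\Xi\|^2D_0\le4\|\xi_i\|^2D_0.$$
By (B.1) and Lemma D.2, $W^{(t+1)}$ is quiet. The first inequality in (D.6) also gives $\|q^{t+1}\|\le\|q^t\|/2$ whenever $t+1<n$.

**Each step removes a coordinate.** Let $t<n$ and suppose $q^t\ne0$. Put $e=\sum_{k=t}^{n-1}|\mathcal Eq^k|$, with absolute values taken coordinatewise. Then
$$\|e\|\le2\|\mathcal E\|\|q^t\|\le\|q^t\|/4.$$
So some index $i_t$ has $q_{i_t}^t/2>e_{i_t}$. For $t<t'\le n$ we have $p^{t'}\le-q^t/2+e$. Thus coordinate $i_t$ of $p$ is positive at time $t$ and negative at all times $t+1,\dots,n$.

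If $(p^t)_+=0$, then $v_{j,r}$ never moves again, whatever the penalty. So $(p^n)_+\ne0$ would imply $q^t\ne0$ for every $t<n$. The indices $i_0,\dots,i_{n-1}$ would then be distinct, and all $n$ coordinates of $p^n$ would be negative. This is a contradiction.

Hence $N_i^{(t)}=0$ for all $t\ge n$. By Lemma D.2 and induction, all iterates are quiet.

**Norms.** The total movement of the filter is
$$\|v_{j,r}^{(n)}-v_{j,r}^{(0)}\|\le\frac{2\|\Xi\|\|q^0\|}{\sigma_p^2d}\le4\Theta d_{j,r}^{(0)}.$$
So for $t\ge n$,
$$\frac1m\sum_r\|v_{j,r}^{(t)}\|^2\le4\sigma_0^2d+32\Theta^2D_0\le8\sigma_0^2d.$$
Since $T_0\ge n$, Lemma D.3 completes the proof. ∎

## E Analysis outside the window

### E.1 Proof of Theorem 3.4(1)

Write $p_{j,r,i}^{(t)}=\langle v_{j,r}^{(t)},\xi_i\rangle$. Under the additional hypotheses, the following hold with probability at least $1-\delta/2$, for an absolute constant $C_1$ that does not depend on $C$.

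- (a) $|\langle\xi_i,\xi_{i'}\rangle|/\|\xi_{i'}\|^2\le C_1\sqrt{\log(n/\delta)/d}$ for all $i\ne i'$.
- (b) For each $i$, $\frac1m\sum_{j,r}(p_{j,r,i}^{(0)})^2\le4\nu$, and some $r_i$ has $p_{y_i,r_i,i}^{(0)}\ge\sqrt\nu$.
- (c) Every $\|v_{j,r}^{(0)}\|^2\le2\sigma_0^2d$. The components of the $2m$ vectors $v_{j,r}^{(0)}$ orthogonal to all the $\xi_i$ have Gram matrix at least $(\sigma_0^2d/4)I$.

The existence of $r_i$ holds because, given the data, each filter succeeds independently with probability at least $0.1$. The Gram bound is the singular value estimate of Appendix B for a $2m\times(d-1-n)$ Gaussian matrix. The other claims are Bernstein's inequality.

**Stage 1: bounded coefficients.** We use the decomposition and the logarithmic bound of Cao et al. (2022). Write
$$v_{j,r}^{(t)}=v_{j,r}^{(0)}+\sum_i\rho_{j,r,i}^{(t)}\frac{\xi_i}{\|\xi_i\|^2},\qquad \rho_{j,r,i}^{(t+1)}=\rho_{j,r,i}^{(t)}+\gamma\|\xi_i\|^2c_{j,i}^{(t)}\big(p_{j,r,i}^{(t)}\big)_+ .$$
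Let $\bar\rho=10\sqrt{m\log T}$. We prove by induction on $t\le T$ that
$$0\le\rho_{y_i,r,i}^{(t)}\le\bar\rho,\qquad-\bar\rho/10\le\rho_{-y_i,r,i}^{(t)}\le0,\qquad Q_j^{(t)}\le S_0.\tag{E.1}$$

Assume (E.1) up to time $t<T$. By (a) and the lower bound on $d$,
$$\big|p_{j,r,i}^{(t)}-p_{j,r,i}^{(0)}-\rho_{j,r,i}^{(t)}\big|\le\sqrt\nu/2.\tag{E.2}$$
With (b), this gives $|p^{(t)}_{j,r,i}-\rho^{(t)}_{j,r,i}|\le\bar\rho/10$ and $N_{-y_i,i}\le9\nu\le s$. Thus $z_i\ge N_{y_i,i}-2s$. Since $a,b_i\le1-3\Delta/4$,
$$R_i\le z_i+2Q_{y_i}+2N_{-y_i,i}\le z_i+4s.$$
Lemma C.1(1) and (B.2) now give
$$c_{y_i,i}\ge0.7\Delta g_i,\qquad c_{-y_i,i}\le0,\qquad\gamma\|\xi_i\|^2|c_{j,i}|\le g_i/5.$$
They also show that the brackets in Lemma 4.1 are nonnegative and that $Q_j$ does not increase.

A coefficient $\rho=\rho_{-y_i,r,i}$ decreases by at most $(\rho+\bar\rho/10)/5$ in a step. It therefore stays in $[-\bar\rho/10,0]$.

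A coefficient $\rho=\rho_{y_i,r,i}$ increases by at most $g_i\bar\rho/4$ in a step. If $\rho>\bar\rho/2$, then $N_{y_i,i}\ge(0.4\bar\rho)^2/m=16\log T$, so $g_i\le1/T$. Hence $\rho$ never exceeds $\bar\rho/2+\bar\rho/4+T\cdot\bar\rho/(4T)=\bar\rho$. This proves (E.1).

**Stage 2: the loss falls while the signal stays small.** Let $A_t=\rho_{y_i,r_i,i}^{(t)}+\sqrt\nu/2$. By (b) and (E.2), $p_{y_i,r_i,i}^{(t)}\ge A_t$. Therefore
$$A_{t+1}\ge A_t\big(1+0.7\Delta\gamma\|\xi_i\|^2g_i^{(t)}\big)\ge A_t\exp\big(\Delta\gamma\|\xi_i\|^2g_i^{(t)}/2\big).$$
Since $\log(A_T/A_0)\le\log(4\bar\rho/\sqrt\nu)\le\Gamma$, we obtain for every $i$
$$\sum_{t<T}g_i^{(t)}\le\frac{3\Gamma}{\Delta\gamma\sigma_p^2d}.$$
As $\ell(z_i)\le3g_i$ for $z_i\ge-2s$, the bound on the training loss follows. By Lemma 4.1 and $G_i\le2.1g_i$, for all $t\le T$,
$$\log\frac{P_j^{(t)}}{P_j^{(0)}}\le4.2\,\gamma\|\mu\|^2\sum_i\sum_{k<T}g_i^{(k)}\le\frac{13n\Gamma\,\mathrm{SNR}^2}{\Delta}\le\log2.$$
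Hence $P_j^{(t)}\le2S_0$.

**Stage 3: the test error.** Fix $t\le T$. For fresh noise $\xi$, put $X_{j,r}=\langle v_{j,r}^{(t)},\xi\rangle$ and $\Phi=\frac1m\sum_{j,r}j\sigma(X_{j,r})$. Then $yf\le2S_0+y\Phi$, and $y$ is independent of $\Phi$. So
$$\mathbb P_{\mathcal D}(yf<0)\ge\tfrac12\,\mathbb P(|\Phi|>2S_0).\tag{E.3}$$

By (E.1), $\|v_{j,r}^{(t)}-v_{j,r}^{(0)}\|\le2n\bar\rho/(\sigma_p\sqrt d)\le\sigma_0\sqrt d$. Thus $\mathrm{Var}(X_{j,r})\le6\nu$. Training does not change the orthogonal components in (c), so $\mathrm{Cov}(X)\succeq(\nu/4)I$. In distribution, we can therefore write $X=Y+(\sqrt\nu/2)Z$. Here $Z$ is standard Gaussian, and $Y$ is an independent centered Gaussian vector with coordinate variances at most $6\nu$.

Let $\mathcal I$ be the set of indices with $Y_{j,r}\ge-9\sqrt\nu$. Each of the $2m$ indices lies outside $\mathcal I$ with probability at most $e^{-81/12}$. By Markov's inequality, $\mathbb P(|\mathcal I|<m)\le0.003$.

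Condition on $Y$ with $|\mathcal I|\ge m$. The coordinates of $X$ are now independent. Each one in $\mathcal I$ is positive with probability at least the absolute constant $\pi_0=\mathbb P(Z_1>18)$.

Fix all coordinates but one. The event that this coordinate is positive and $|\Phi|\le2S_0$ confines its square to an interval of length $4mS_0$. The coordinate itself then lies in an interval of length at most $2\sqrt{mS_0}$. This has probability at most $2\sqrt{mS_0/\nu}=2\sqrt m\,\mathrm{SNR}$.

Order $\mathcal I$ and split according to its first positive coordinate. The first $l$ coordinates are all nonpositive with probability at most $(1-\pi_0)^l$. Summing the geometric series,
$$\mathbb P(|\Phi|\le2S_0)\le0.003+(1-\pi_0)^m+\frac{2\sqrt m\,\mathrm{SNR}}{\pi_0}\le0.02$$
for $C$ large enough. By (E.3), the test error is at least $0.49$. ∎

### E.2 Proof of Theorem 3.4(2)

Here $b\ge a\ge1+\Delta$. We prove by induction over the steps that every iterate satisfies
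$$P_j,Q_j\le S_0,\qquad b_iN_i\le s.\tag{E.4}$$
This holds at initialization.

Under (E.4), $|z_i|\le2s$. Also $R_i\le2aS_0+s\le4s$, because $aS_0\le b\nu\le s$. So Lemma C.1(2) applies with $\beta=a$ and with $\beta=b_i$.

With $\beta=a$, it shows that all brackets in Lemma 4.1 lie in $[1-3a\omega,1]\subset[0,1]$. Hence $P_j$ and $Q_j$ do not increase.

With $\beta=b_i$, it gives $-2b\le c_{j,i}\le0$. By Lemma 4.2(3) with $\theta=0$, the distances to $K$ do not increase over a completed epoch. By Lemma 4.2(1), with $\theta_i=0$ for examples not yet used, they at most double within the current epoch. Now (B.1) gives $b_iN_i\le s$ at the next iterate.

Thus (E.4) holds throughout, and $L_S\ge\ell(2s)\ge0.6$ at all times. ∎
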